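\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pset}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Anytime-Valid Conformal Risk Control\\ at All Risk Levels, with Optimal Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibrated prediction set should have a risk that is below, but close to, a tolerated level $\alpha$. For monotone losses in $[0,B]$, Hultberg, Zachariah and Ribeiro keep the risk below one prespecified level along an entire growing calibration sample. Their correction term is asymptotically $1.44\sqrt{2\alpha(B-\alpha)n^{-1}\log\log n}$. We give a closed-form correction that is valid for all sample sizes and all levels simultaneously, so that $\alpha$ may be chosen and revised after seeing the data. It is nevertheless asymptotically smaller, namely $\sigma\sqrt{2n^{-1}\log\log n}$, where $\sigma$ is the actual standard deviation of the loss. A lower bound for arbitrary calibration methods shows that the resulting gap between $\alpha$ and the risk is minimax optimal up to an additive $O(\sigma/\sqrt n)$, at all but a small fraction of levels and sample sizes. The bounds are non-asymptotic and identify a cost of simultaneity, $\log(1+\alpha/\sigma)$, that matters for losses of low variance. The guarantee extends to distribution shift with unbounded importance weights.
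\end{abstract}

\section{Introduction}

Conformal risk control turns a trained model into a prediction set $\pset_\lambda(X)$ by tuning a threshold $\lambda$ on $n$ calibration points \cite{bates,crc}. The aim is to keep the expected loss of the set, its \emph{risk}, below a level $\alpha$. When calibration data keep arriving, the threshold is tuned again and again, and a guarantee for one value of $n$ is not enough. Hultberg, Zachariah and Ribeiro \cite[Theorem~4.1]{hzr} give an explicit correction term under which, with probability at least $1-\delta$, none of the successive sets has risk above $\alpha$.

Their theorem leaves three issues open. First, $\alpha$ must be fixed before any data are seen. A user who inspects the sets and then relaxes $\alpha$ because they are too large, or tightens it as data accumulate, is not covered. Second, the correction is tuned to the largest variance that a loss in $[0,B]$ with mean $\alpha$ can have, although losses such as the false negative rate may vary far less. Third, the accompanying optimality result \cite[Proposition~4.12]{hzr} concerns only the rate, and only deterministic corrections.

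We address the three issues together. The results are expressed through the quantity
\begin{equation}
H(n,\alpha,\sigma)=\log\left[\frac{\log_2(2n)}{\delta}\,\Big(1+\frac{\alpha}{\sigma}\Big)\Big(2+\Big|\log_2\frac{B}{\sigma}\Big|\Big)\right],
\label{eq:H}
\end{equation}
where $\sigma$ stands for the standard deviation of the loss at the threshold with risk $\alpha$.
\begin{enumerate}
\item We give a closed-form correction that controls the risk for all $n$ and all $\alpha$ on a single event of probability at least $1-\delta$ (Theorem~\ref{thm:main}). Asymptotically it is smaller than the single-level correction of \cite{hzr} by the factor $1.44\sqrt{\alpha(B-\alpha)}/\sigma\ge1.44$. A variant with the same $\delta$ never returns a larger set than their method (Corollary~\ref{cor:dominate}).
\item We determine how close to $\alpha$ the risk can be kept. Once $\sigma\sqrt n/B$ exceeds a constant multiple of $H$, our gap is at most $(\sqrt{2H}+14)\,\sigma/\sqrt n$ with probability at least $0.9$ (Proposition~\ref{prop:tight}). On natural grids of levels and sample sizes, no valid method can guarantee a median gap of $(\sqrt{2H}-11)\,\sigma/\sqrt n$ at more than a small fraction of the points (Theorem~\ref{thm:lower} and Corollary~\ref{cor:match}). In particular, no factor in \eqref{eq:H} can be dropped.
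\item We extend the guarantee to a known test-time distribution shift, with no bound on the importance weights (Theorem~\ref{thm:shift}).
\end{enumerate}

\section{Problem Formulation}

The calibration points $Z_i=(X_i,Y_i)$, $i\in\N=\{1,2,\dots\}$, and the test point $Z=(X,Y)$ are i.i.d.\ with law $P$. We write $\mathcal D_n=(Z_1,\dots,Z_n)$ and fix $\delta\in(0,1)$.

\subsection{Risk of a Prediction Set}

The sets $\pset_\lambda(x)$ grow with $\lambda\in\Lambda$, where $\Lambda$ is a closed subset of $[-\infty,\infty]$ with smallest element $\lambda_{\min}$ and largest element $\lambda_{\max}$. Given a loss $\ell$, put $L_i(\lambda)=\ell(\pset_\lambda(X_i),Y_i)$. As in \cite{hzr}, we assume throughout that $L_i(\lambda)$ lies in $[0,B]$ and is non-increasing and right-continuous in $\lambda$. Let
\[
R(\lambda)=\E L_1(\lambda),\qquad \sigma^2(\lambda)=\operatorname{Var}L_1(\lambda),\qquad R_n(\lambda)=\frac1n\sum_{i=1}^nL_i(\lambda).
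\]
If $\lambda_n$ is computed from $\mathcal D_n$, the sample-conditional risk $\E[\ell(\pset_{\lambda_n}(X),Y)\mid\mathcal D_n]$ equals $R(\lambda_n)$.

We let $\mathcal A$ be the set of levels $\alpha\in[0,B]$ such that $\ell(\pset_{\lambda_{\max}}(x),y)\le\alpha$ for all $(x,y)$. Usually the largest set has zero loss, and then $\mathcal A=[0,B]$.

\begin{example}
For the miscoverage loss $\ind\{Y\notin\pset_\lambda(X)\}$, the variance is $R(\lambda)(1-R(\lambda))$. For the false negative rate $1-|\pset_\lambda(X)\cap Y|/|Y|$, the variance is $K$ times smaller if there are $K$ true labels that are missed independently with equal probability.
\end{example}

\subsection{Conformal Risk Control}

We calibrate with the rule
\begin{equation}
\boxed{\lambda_n(\alpha)=\inf\{\lambda\in\Lambda:\ R_n(\lambda)\le\alpha-\gamma_n(\lambda)\},}
\label{eq:rule}
\end{equation}
where $\inf\emptyset=\lambda_{\max}$. The correction term $\gamma_n(\lambda)$ may depend on $\lambda$ and on $\mathcal D_n$.

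\begin{example}\label{ex:hzr}
For a fixed $\alpha$, the method of \cite{hzr} returns $\lambda_{\max}$ before a burn-in time $m^*$. From then on it uses the deterministic correction
\begin{equation}
\gamma_n^{\mathrm{HZR}}=1.44\sqrt{\frac{\alpha(B-\alpha)h_n}{n}}+2.42\,\frac{c_\alpha h_n}{n},\qquad h_n=2\log\Big(\log_2\frac{n}{m^*}+1\Big)+\log\frac{\pi^2}{6\delta}.
\label{eq:hzr}
\end{equation}
Here $c_\alpha=\max\{(2\alpha-B)/3,0\}$, and $m^*$ is the least integer for which $\gamma^{\mathrm{HZR}}_{m^*}\le\alpha$.
\end{example}

\subsection{Anytime Validity at All Levels}

\begin{definition}
Thresholds $\lambda_n(\alpha)$ achieve \emph{simultaneous anytime-valid risk control} if
\begin{equation}
\boxed{\Prob\big(\forall n\in\N,\ \forall\alpha\in\mathcal A:\ R(\lambda_n(\alpha))\le\alpha\big)\ge1-\delta.}
\label{eq:valid}
\end{equation}
Their \emph{slack} at $(n,\alpha)$ is $\alpha-R(\lambda_n(\alpha))$.
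\end{definition}

Restricting \eqref{eq:valid} to one level gives the guarantee of \cite{xu,hzr}. Under \eqref{eq:valid}, the sample size and the level may both be arbitrary functions of the data. For instance, one may at each $n$ report the smallest $\alpha$ whose sets meet a size budget. Our question is how small the slack can be under \eqref{eq:valid}.

\section{Related Work}

\textbf{Sequential risk control at one level.} Besides \cite{hzr}, anytime-valid calibration is studied by Xu et al.\ \cite{xu}, who use betting martingales \cite{wsr}, and by Scharfstein and Kuchibhotla \cite{sk} for miscoverage. At one level it suffices to control a single sample mean, taken at an oracle threshold. Any confidence sequence for a bounded mean can then be used, and variance adaptation and the iterated-logarithm constant $\sqrt2$ are already available for that purpose \cite{howard21,oj}. This reduction fails for \eqref{eq:valid}, which involves a continuum of oracle thresholds.

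\textbf{Bounds that are uniform in the level.} For fixed $n$, data-dependent levels are treated in \cite{sarkar} for miscoverage and in \cite{nguyen} for monotone losses. Variance-dependent bands for distribution functions are given in \cite{bm,dw}, and the last factor of \eqref{eq:H} has a counterpart in \cite{dw}.

Howard and Ramdas \cite{hr} give two time-uniform bands for distribution functions. One has the iterated-logarithm rate but ignores the variance; it is applied to prediction intervals in \cite{avelin}. The other adapts to the variance but has rate $\sqrt{n^{-1}\log n}$. Recent work on time-uniform bands for distribution functions includes \cite{hzr2} and \cite{cdf}, the latter with minimax results on the width. Distribution functions correspond to the miscoverage loss, for which $1+\alpha/\sigma\le2$ whenever $\alpha\le1/2$.

The closest work for general losses is that of Clerico, Flynn and Rebeschini \cite{cfr}. They combine betting with a PAC-Bayes argument to obtain time-uniform, variance-adaptive bands for the mean of a monotone process. Their bands are numerically tight for small samples but, as they note, shrink no faster than $\sqrt{n^{-1}\log n}$. We use the same betting martingales and replace the union bound over thresholds by a maximal inequality (Lemma~\ref{lem:chain}). To our knowledge, the resulting band for general monotone losses and its matching lower bound are new.

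\textbf{Lower bounds.} That time-uniform inference costs an iterated logarithm goes back to Farrell \cite{farrell}. Duchi and Haque \cite{dh} prove this for general scalar parameters, up to a constant factor, through a summability condition over time scales. Theorem~\ref{thm:lower} is also a summability condition. It has the exact leading constant in the exponent and runs over levels as well as times. Its proof uses the truncated second moment method from minimax testing \cite{ingster}.

\section{Main Results}

We state the correction and its guarantee, then treat distribution shift, and finally turn to optimality. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Simultaneous Anytime-Valid Risk Control}

\textbf{Intuition.} Sort the pairs $(n,\lambda)$ into cells. Within a cell, $n$ varies by a factor of two, the empirical standard deviation varies by a factor of two, and the empirical risk varies by about one standard deviation. The three factors in \eqref{eq:H} count cells in these three directions. A cell may contain infinitely many thresholds, and covering them by a grid fine enough for interpolation would cost a term of order $\log n$. We show that, because the losses are ordered, a whole cell behaves almost like one pair. A deviation that has probability $e^{-g}$ for one pair occurs somewhere in the cell with probability $O(g^{3/2}e^{-g})$.

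Let $G(h)=h+5\log(h+7)+8$, and define
\begin{equation}
S_n^2(\lambda)=\max\Big\{\frac1n\sum_{i=1}^n\big(L_i(\lambda)-R_n(\lambda)\big)^2,\ \frac{B^2}{n}\Big\},\qquad
G_n(\lambda)=G\big(H(n,R_n(\lambda),S_n(\lambda))\big).
\label{eq:SG}
\end{equation}

\begin{theorem}\label{thm:main}
Let the loss be bounded in $[0,B]$, non-increasing and right-continuous in $\lambda$. Set
\begin{equation}
\boxed{\gamma_n(\lambda)=S_n(\lambda)\sqrt{\frac{2G_n(\lambda)}{n}}+\frac{2B\,G_n(\lambda)}{n}.}
\label{eq:gamma}
\end{equation}
With probability at least $1-\delta$,
\begin{equation}
R(\lambda)\le R_n(\lambda)+\gamma_n(\lambda)\qquad\text{for all }n\in\N\text{ and }\lambda\in\Lambda.
\label{eq:band}
\end{equation}
Consequently, the thresholds \eqref{eq:rule} achieve simultaneous anytime-valid risk control \eqref{eq:valid}.
\end{theorem}

\begin{remark}
Let $R(\lambda)=\alpha$ and $\sigma(\lambda)>0$. By the strong law of large numbers, almost surely
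\[
\gamma_n(\lambda)\sim\sigma(\lambda)\sqrt{\frac{2\log\log n}{n}},\qquad\text{whereas}\qquad\gamma_n^{\mathrm{HZR}}\sim1.44\sqrt{\alpha(B-\alpha)}\sqrt{\frac{2\log\log n}{n}},
\]
and $\sigma^2(\lambda)\le\alpha(B-\alpha)$ always holds.
\end{remark}

At a given $n$, \eqref{eq:gamma} can exceed \eqref{eq:hzr} (see Section~\ref{sec:num}). However, the rounded constants in \eqref{eq:hzr} leave a small part of $\delta$ unspent, and that part suffices to run Theorem~\ref{thm:main} alongside it.

\begin{corollary}\label{cor:dominate}
Fix $\alpha_0\in\mathcal A\cap(0,B)$, and let $\lambda_n^{\mathrm{HZR}}$ be the thresholds of Example~\ref{ex:hzr} for $(\alpha_0,\delta)$. Compute $\lambda_n(\alpha)$ as in Theorem~\ref{thm:main} with $\delta/1000$ in place of $\delta$. For $\alpha\ge\alpha_0$, replace it by $\min\{\lambda_n(\alpha),\lambda_n^{\mathrm{HZR}}\}$. The resulting thresholds satisfy \eqref{eq:valid} with the original $\delta$.
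\end{corollary}

Corollary~\ref{cor:dominate} contains the conclusion of \cite[Theorem~4.1]{hzr}. Replacing $\delta$ by $\delta/1000$ raises $\sqrt{2H}$ by less than $4$, so this variant shares the optimality established below.

We next bound the slack. Let $\bar\gamma_n$ be the largest value of the formula \eqref{eq:gamma} over $R_n\in[0,B]$ and $S_n\in[B/\sqrt n,B]$. It is deterministic.

\begin{proposition}\label{prop:tight}
In the setting of Theorem~\ref{thm:main}, let $\Lambda$ be an interval and let $R$ be continuous.
\begin{enumerate}
\item[(a)] With probability at least $1-2\delta$, the slack lies in $[0,2\bar\gamma_n]$ for all $n$ and all $\alpha\in\mathcal A$ with $\alpha\le R(\lambda_{\min})$. For fixed $\delta$, $\bar\gamma_n=O(B\sqrt{n^{-1}\log\log n})$.
\item[(b)] Let $R(\lambda^*)=\alpha$, $\sigma=\sigma(\lambda^*)>0$ and $z=\sqrt{2H(n,\alpha,\sigma)}+14$. If $\sigma\sqrt n\ge4Bz^2$, then
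\[
\Prob\Big(\alpha-R(\lambda_n(\alpha))\le\frac{z\sigma}{\sqrt n}\Big)\ge0.9.
\]
\end{enumerate}
\end{proposition}

\subsection{Simultaneous Risk Control under Distribution Shift}

Suppose the test point has law $P^*\ll P$ with known density $\omega=\mathrm dP^*/\mathrm dP$. The test-time risk is $R^*(\lambda)=\E_{P^*}[\ell(\pset_\lambda(X),Y)]$. Fix $\beta\in[0,B]$ and put
\[
L_i^\omega(\lambda)=\beta+\omega(Z_i)\big(L_i(\lambda)-\beta\big),\qquad R_n^\omega(\lambda)=\frac1n\sum_{i=1}^nL_i^\omega(\lambda),\qquad B_\beta=\beta+(B-\beta)\sup\omega,
\]
with $0\cdot\infty=0$. Define $\gamma_n^\omega(\lambda)$ by \eqref{eq:H}, \eqref{eq:SG} and \eqref{eq:gamma}, with $L_i$, $R_n$ and $B$ replaced by $L_i^\omega$, $\max\{R_n^\omega,0\}$ and $B_\beta$.

\begin{theorem}\label{thm:shift}
Assume $B_\beta<\infty$, which for $\beta=B$ holds for every $\omega$. Let
\[
\lambda_n(\alpha)=\inf\{\lambda\in\Lambda:R_n^\omega(\lambda)\le\alpha-\gamma_n^\omega(\lambda)\}.
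\]
With probability at least $1-\delta$, we have $R^*(\lambda_n(\alpha))\le\alpha$ for all $n\in\N$ and $\alpha\in\mathcal A$.
\end{theorem}

\begin{remark}
The choice $\beta=B$ gives the risk estimate that underlies \cite[Theorem~4.8]{hzr}. If $\E_P\omega^2<\infty$, their margin is asymptotically $1.44B(\E_P\omega^2)^{1/2}\sqrt{2n^{-1}\log\log n}$. At each fixed $\lambda$, ours replaces the leading coefficient by the standard deviation of $\omega(Z_1)(B-L_1(\lambda))$, which is at most $B(\E_P\omega^2)^{1/2}$.
\end{remark}

\subsection{Optimality of the Slack}

The lower bound uses a weighted false negative rate. Fix a partition $0=a_0<\dots<a_K=B$. There are $K$ labels, all of them true, and $X=(X^{(1)},\dots,X^{(K)})$ holds their scores. Let $\pset_\lambda(X)=\{k:X^{(k)}\ge B-\lambda\}$ for $\lambda\in[0,B]$, and let a missed label $k$ cost $a_k-a_{k-1}$. The loss is
\begin{equation}
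L(\lambda)=\sum_{k=1}^K(a_k-a_{k-1})\,\ind\{X^{(k)}<B-\lambda\}.
\label{eq:model}
\end{equation}
For $K=B=1$ this is the miscoverage loss.

Let $\mathcal P$ be the set of laws under which the $X^{(k)}$ are independent and $X^{(k)}$ takes values in $(a_{k-1},a_k)$, with a positive density there. Choose levels $\alpha_k\in(a_{k-1},a_k)$. Under every $P\in\mathcal P$ the risk is continuous, and at the threshold with risk $\alpha_k$ the loss takes only the values $a_{k-1}$ and $a_k$. Its variance there is therefore
\[
\sigma_k^2=(\alpha_k-a_{k-1})(a_k-\alpha_k).
\]

A \emph{method} is any measurable rule that computes thresholds $\lambda_n(\alpha)$ from $\mathcal D_n$ and an independent random seed. It need not have the form \eqref{eq:rule}, and it may know the partition and the levels. We say that it has \emph{median slack at most $\rho$} at $(n,\alpha)$ if $\Prob(\alpha-R(\lambda_n(\alpha))\le\rho)\ge1/2$ for every $P\in\mathcal P$.

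\begin{theorem}\label{thm:lower}
Let $\delta\le1/5$ and $\mathcal I\subseteq\N\times\{1,\dots,K\}$. For $(j,k)\in\mathcal I$, let $z_{jk}\ge0$ satisfy $\sigma_k2^{j/2}\ge2B(z_{jk}+1)^2$. Suppose that a method
\begin{enumerate}
\item[(i)] satisfies \eqref{eq:valid}, restricted to the levels $\alpha_k$ that occur in $\mathcal I$, for every $P\in\mathcal P$, and
\item[(ii)] has median slack at most $z_{jk}\sigma_k2^{-j/2}$ at $(2^j,\alpha_k)$ for every $(j,k)\in\mathcal I$.
\end{enumerate}
Then
\[
\sum_{(j,k)\in\mathcal I}\exp\big(-\tfrac12(z_{jk}+7)^2\big)\le\delta.
\]
\end{theorem}

A method can always favour a few pairs $(n,\alpha)$ by spending much of $\delta$ on them. Theorem~\ref{thm:lower} shows that it cannot improve on Proposition~\ref{prop:tight}(b) by more than $O(\sigma/\sqrt n)$ at many pairs.

\begin{corollary}[Matching lower bound]\label{cor:match}
Let $\delta\le1/5$, $J,M,N\in\N$ and $H_0=\log(JMN/\delta)$. Assume that $H_0\ge32$ and $2^{J/2}\ge2^{M+3}N(\sqrt{2H_0}+17)^2$. Partition $[0,B]$ into $[0,B2^{-M}]$ and $N$ equal pieces of each of the intervals $[B2^{-m},B2^{1-m}]$, $m=1,\dots,M$. Consider the $JMN$ pairs $(n,\alpha)$ in which $n\in\{2^{J+1},2^{J+2},\dots,2^{2J}\}$ and $\alpha$ is the midpoint of one of these $MN$ pieces. Write $\sigma$ for the standard deviation at level $\alpha$, and $H=H(n,\alpha,\sigma)$.
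\begin{enumerate}
\item[(a)] The method of Theorem~\ref{thm:main} has median slack at most $(\sqrt{2H}+14)\,\sigma/\sqrt n$ at every pair.
\item[(b)] Any method that satisfies \eqref{eq:valid} for all $P\in\mathcal P$ has median slack at most $(\sqrt{2H}-11)\,\sigma/\sqrt n$ at no more than a fraction $\exp(\frac12-\sqrt{2H_0})<0.001$ of the pairs.
\end{enumerate}
\end{corollary}

\begin{remark}
Each factor in \eqref{eq:H} is needed. Let $J\to\infty$ through multiples of $4$. The choice $M=N=1$ isolates the first factor. With $N=1$ and $M=J/4$, the last factor doubles $H$ to leading order at most pairs. With $M=1$ and $N=2^{J/4}$, the middle factor makes $H$ of order $\log n$. Thus no method satisfying \eqref{eq:valid} has slack $O(\sigma\sqrt{n^{-1}\log\log n}+Bn^{-1}\log n)$ uniformly over monotone losses.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} also applies to methods that are valid at a single level. Since $\sum_j1/j=\infty$, no such method has median slack at most $(\sqrt{2\log j}-7)\,\sigma/\sqrt n$ at $n=2^j$ for all large $j$. This adds the exact constant to the rate in \cite[Proposition~4.12]{hzr} and covers all methods. For fixed $\alpha$ and $\sigma$, we have $\sqrt{2H(2^j,\alpha,\sigma)}=\sqrt{2\log j}+o(1)$. In this sense, validity at all levels eventually costs only $O(\sigma/\sqrt n)$ more than validity at one.
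\end{remark}

\section{Numerical Comparison}\label{sec:num}

Table~\ref{tab} evaluates the two closed-form corrections; no simulation is involved. For losses of low variance, the simultaneous correction is already the smaller one at these sample sizes. At the largest possible variance, which is the miscoverage case, it is still about twice as large, and it overtakes \eqref{eq:hzr} only far beyond practical sample sizes. Corollary~\ref{cor:dominate} is the version to use in that case.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
& One level, \eqref{eq:hzr} & \multicolumn{3}{c}{All levels, \eqref{eq:gamma}}\\
$n$ & any variance & $S_n=0.3$ & $S_n=0.1$ & $S_n=0.03$\\
\midrule
$10^4$ & 1.15 & 2.78 & 1.33 & 0.83\\
$10^6$ & 1.24 & 2.31 & 0.82 & 0.30\\
\bottomrule
\end{tabular}
\caption{Values of $\sqrt n\,\gamma_n$ for $B=1$ and $\delta=0.1$, with $\alpha=0.1$ in \eqref{eq:hzr} and $R_n=0.1$ in \eqref{eq:gamma}.}
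\label{tab}
\end{table}

\section{Conclusion}

Anytime-valid risk control does not require the level to be fixed in advance. One closed-form correction covers all levels and sample sizes and adapts to the variance of the loss. Its slack, $(\sqrt{2H}+O(1))\,\sigma/\sqrt n$, is optimal in the sense of Corollary~\ref{cor:match}.

That optimality is a worst-case statement over losses with a given variance, and a particular loss may allow a smaller slack. The additive constants in $G$ have not been optimized, and reducing them would matter at moderate sample sizes. As in \cite{hzr}, the model is held fixed and the importance weights are assumed known.

\appendix

\section{Background: Martingale Inequalities}

We use three classical facts. \emph{Ville's inequality} states that a nonnegative supermartingale started at $1$ ever reaches $x>0$ with probability at most $1/x$. \emph{Doob's maximal inequality} states that a nonnegative submartingale $M_0,\dots,M_K$ with maximum $M^*$ satisfies $x\Prob(M^*\ge x)\le\E[M_K\ind\{M^*\ge x\}]$. Finally, a bounded positive martingale with $M_0=1$ satisfies \emph{Doob's $L\log L$ inequality} in the form
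\begin{equation}
\E M^*\le\frac{e}{e-1}\big(1+\E[M_K\log M_K]\big).
\label{eq:llogl}
\end{equation}
To obtain this form, integrate the maximal inequality over $x\ge1$ to get $\E M^*\le1+\E[M_K\log M^*]$, and then use $a\log b\le a\log a+b/e$.

The next result is needed only for Corollary~\ref{cor:dominate}. A process $(M_t)$ is \emph{sub-gamma} with scale $c\ge0$ and variance process $(V_t)$ if, for each $\tau\in[0,1/c)$, the process $\exp(\tau M_t-\tau^2V_t/(2-2c\tau))$ is bounded above by a supermartingale with initial mean at most $1$.

\begin{theorem}[{Special case of \cite[Theorem~1]{howard21}}]\label{thm:stitch}
Let $(M_t)$ be sub-gamma as above and let $m>0$. Put $v_t=\max\{V_t,m\}$ and $h_\delta(v)=2\log(\log_2(v/m)+1)+\log(\pi^2/(6\delta))$. With probability at least $1-\delta$, for all $t\ge1$,
\[
M_t<(2^{-1/4}+2^{-3/4})\sqrt{v_th_\delta(v_t)}+(1+\sqrt2)\,c\,h_\delta(v_t).
\]
\end{theorem}

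\section{Derivations}\label{app:proofs}

\subsection{A Maximal Inequality for Ordered Products}

Each product in the following lemma has mean one, but its variance can be exponentially large. The lemma shows that the expected maximum nevertheless grows only linearly in $v$, however many products there are. The comparison with independent variables in Step~2 is an instance of Shao's theorem on negatively associated variables \cite{shao}; we prove the case we need.

\begin{lemma}\label{lem:chain}
Let $1\le f_0\le f_1\le\dots\le f_K$ be bounded measurable functions, and let $v=n\,\E[(f_K(Z)-f_0(Z))^2]$. Then
\[
\E\max_{0\le k\le K}\prod_{i=1}^n\frac{f_k(Z_i)}{\E f_k(Z)}\le6+2v.
\]
\end{lemma}

\begin{proof}
Write $\E f$ for $\E f(Z)$, and denote the left-hand side by $I$. In Steps~1--3 we assume that $\E(f_K-f_0)\le n^{-1/2}$ and show that
\begin{equation}
I\le\frac{e^{3/2}}{e-1}\Big(1+\frac v2\Big).
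\label{eq:local}
\end{equation}
This is trivial for $K=0$, so let $K\ge1$.

\emph{Step 1: change of measure and rounding.} Let $Q$ have density $f_0/\E f_0$ with respect to $P$. Put $\phi_k=f_k/f_0-1$ and $m_k=\E_Q\phi_k$. Then $0=\phi_0\le\dots\le\phi_K$. Since $f_0\ge1$, we have $m_k\le n^{-1/2}$ and $\E_Q\phi_K^2\le v/n$. The bound $\log(1+m)\ge m-m^2/2$ for $m\ge0$ gives
\[
I=\E_Q\max_k\prod_{i=1}^n\frac{1+\phi_k(Z_i)}{1+m_k}\le e^{1/2}\,\E_Q\max_ke^{-nm_k}\prod_{i=1}^n(1+\phi_k(Z_i)).
\]
Until the end of Step~3, the $Z_i$ are i.i.d.\ with law $Q$. Given the data, draw $T_1,\dots,T_n\in\{1,\dots,K\}$ independently with $\Prob(T_i\le k\mid Z_i)=\phi_k(Z_i)/\phi_K(Z_i)$, taking $T_i=K$ if $\phi_K(Z_i)=0$. Define i.i.d.\ vectors $\xi_i\in[0,\infty)^K$ by
\[
\xi_{ik}=\ind\{T_i=k\}\log(1+\phi_K(Z_i)).
\]
Then $\E[\exp(\xi_{i1}+\dots+\xi_{ik})\mid Z_i]=1+\phi_k(Z_i)$. By the conditional Jensen inequality,
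\begin{equation}
I\le e^{1/2}\,\E F\Big(\sum_{i=1}^n\xi_i\Big),\qquad F(x)=\max_{0\le k\le K}\exp(x_1+\dots+x_k-nm_k).
\label{eq:F}
\end{equation}

\emph{Step 2: making the coordinates independent.} Let $e_1,\dots,e_K$ be the unit vectors. We claim that, for $x\in\mathbb R^K$ and $y\in[0,\infty)^K$,
\begin{equation}
F(x)+\sum_{k=1}^K\big[F(x+y_ke_k)-F(x)\big]\le F(x+y).
\label{eq:super}
\end{equation}
Fix $k$ and put $x'=x+\sum_{l>k}y_le_l$. Split the maximum defining $F$ into indices below $k$ and the rest. This gives numbers $A>0$ and $\Phi'\ge\Phi>0$ such that, for all $a\ge0$,
\[
F(x+ae_k)=\max\{A,e^a\Phi\},\qquad F(x'+ae_k)=\max\{A,e^a\Phi'\}.
\]
The map $\Phi\mapsto\max\{A,e^a\Phi\}-\max\{A,\Phi\}$ is non-decreasing. Hence $F(x+y_ke_k)-F(x)\le F(x'+y_ke_k)-F(x')$. The right-hand sides telescope when summed over $k$, which proves \eqref{eq:super}.

Let $\xi^*_{ik}$ have the law of $\xi_{ik}$, with all entries independent of each other and of the $\xi_i$. The vector $\xi_i$ has at most one nonzero entry, so \eqref{eq:super} is an equality for $y=\xi_i$. Moreover, the expectation of the left-hand side of \eqref{eq:super} depends only on the marginal laws of the coordinates of $y$. Therefore $\E F(x+\xi_i)\le\E F(x+\xi_i^*)$ for every $x$. Replacing the vectors one at a time yields $\E F(\sum_i\xi_i)\le\E F(\sum_i\xi_i^*)$.

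\emph{Step 3: a martingale in $k$.} Put $V_k=e^{\xi_{1k}}-1=\phi_K(Z_1)\ind\{T_1=k\}$ and $\Delta_k=\E V_k=m_k-m_{k-1}$. The process
\[
M_k=\prod_{l=1}^k\prod_{i=1}^n\frac{e^{\xi^*_{il}}}{1+\Delta_l},\qquad k=0,\dots,K,
\]
is a bounded positive martingale with $M_0=1$. Since $\prod_{l\le k}(1+\Delta_l)\le e^{m_k}$, we have $F(\sum_i\xi_i^*)\le\max_kM_k$. Let $\psi(x)=(1+x)\log(1+x)$, so that $x\le\psi(x)\le x+x^2/2$ for $x\ge0$. By independence,
\[
\E[M_K\log M_K]=n\sum_{l=1}^K\frac{\E\psi(V_l)-\psi(\Delta_l)}{1+\Delta_l}\le\frac n2\sum_{l=1}^K\E V_l^2=\frac n2\,\E_Q\phi_K^2\le\frac v2.
\]
Together with \eqref{eq:llogl}, \eqref{eq:F} and Step~2, this proves \eqref{eq:local}.

\emph{Step 4: the general case.} Group the indices $k$ by the value of $\lfloor\sqrt n\,\E(f_k-f_0)\rfloor$. There are at most $1+\sqrt v$ groups. Each consists of consecutive indices, and \eqref{eq:local} applies to it with its own value of $v$. These values sum to at most $v$, because the increments of $f$ across the groups are nonnegative and add up to at most $f_K-f_0$. Bound the overall maximum by the sum of the group maxima, and use $\sqrt v\le1+v/4$:
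\[
I\le\frac{e^{3/2}}{e-1}\Big(1+\sqrt v+\frac v2\Big)\le2.61\Big(2+\frac{3v}4\Big)\le6+2v.\qedhere
\]
\end{proof}

\subsection{Validity}

To cover Theorems~\ref{thm:main} and~\ref{thm:shift} at once, we assume only an upper bound on the loss. Let $\mathcal L$ be a countable family of integrable functions $L\le B$, any two of which are pointwise comparable. For $L\in\mathcal L$ write, suppressing the dependence on $L$,
\[
R=\E L(Z),\qquad R_n=\frac1n\sum_{i=1}^nL(Z_i),\qquad r_n=\max\{R_n,0\},
\]
\[
S_n^2=\max\Big\{\frac1n\sum_{i=1}^n(L(Z_i)-r_n)^2,\ \frac{B^2}n\Big\}.
\]

\begin{lemma}\label{lem:cell}
Fix $N\in\N$, $s>0$, $c\in[0,B]$ and $g\ge16$. Say that $(n,L)\in\N\times\mathcal L$ is \emph{in the cell} if
\[
N\le n<2N,\qquad s/2<S_n\le s,\qquad c\le r_n<c+s.
\]
Outside an event of probability at most $433\,g^{3/2}e^{-g}$, every $(n,L)$ in the cell satisfies
\[
R-R_n\le S_n\sqrt{\frac{2(g+1)}n}+\frac{2Bg}n.
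\]
\end{lemma}

\begin{proof}
By continuity of measure we may assume that $\mathcal L$ is finite. Let $u_0=s\sqrt{N/(8g)}$. Fix a deterministic $u\ge u_0$, put $t=u+B$, and define
\[
\tilde L=\max\{L,c-t\},\qquad \tilde R=\E\tilde L(Z),\qquad W_n(L)=\prod_{i=1}^n\frac{B+t-\tilde L(Z_i)}{B+t-\tilde R}.
\]
Each $W_n(L)$ is a positive martingale in $n$.

\emph{Step 1: the martingales stay small in the cell.} We show that
\begin{equation}
\Prob\big(W_n(L)\ge e^g\text{ for some }(n,L)\text{ in the cell}\big)\le433\,g\,e^{-g}.
\label{eq:onebet}
\end{equation}
Let $U_L^+=(\tilde L-c)_+^2/t^2$ and $U_L^-=(c-\tilde L)_+^2/t^2$. Both take values in $[0,1]$, and both are monotone in $L$. If $(n,L)$ is in the cell, then $|\tilde L-c|\le|L-c|$ gives
\begin{equation}
\sum_{i=1}^nU_L^\pm(Z_i)\le\frac1{t^2}\sum_{i=1}^n(L(Z_i)-c)^2\le\frac{n\,(S_n^2+(r_n-c)^2)}{t^2}\le\frac{2ns^2}{u_0^2}=\frac{16gn}N.
\label{eq:empirical}
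\end{equation}
The second inequality holds because either $r_n=R_n$ or $r_n=c=0$.

Put $\mu=27g/N$ and fix a sign. Suppose that some $L$ has $\E U_L^\pm>\mu$, and let $U$ be the pointwise smallest of the corresponding functions $U_L^\pm$. Since $e^{-x}\le1-(1-e^{-1})x$ on $[0,1]$, the process
\[
\exp\Big((1-e^{-1})\,n\,\E U-\sum_{i=1}^nU(Z_i)\Big)
\]
is a supermartingale started at $1$. If a pair $(n,L)$ with $\E U_L^\pm>\mu$ is in the cell, then \eqref{eq:empirical} and $27(1-e^{-1})>17$ show that this process is at least $e^{gn/N}\ge e^g$ at time $n$. We apply Ville's inequality for each of the two signs. Outside an event of probability at most $2e^{-g}$, only members of the deterministic family
\[
\mathcal L_0=\{L\in\mathcal L:\ \E U_L^+\le\mu,\ \E U_L^-\le\mu\}
\]
enter the cell.

If $\mathcal L_0$ is empty, \eqref{eq:onebet} follows. Otherwise let $L'\le L''$ be its smallest and largest members. Then
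\[
t^{-2}\,\E(\tilde L''-\tilde L')^2\le2\,\E U^+_{L''}+2\,\E U^-_{L'}\le4\mu.
\]
Apply Lemma~\ref{lem:chain} to the functions $(B+t-\tilde L)/t\ge1$, $L\in\mathcal L_0$, at sample size $2N$. Here $v\le8N\mu=216g$, so $\E\max_{L\in\mathcal L_0}W_{2N}(L)\le6+432g$. The process $\max_{L\in\mathcal L_0}W_n(L)$ is a submartingale. By Doob's maximal inequality, it reaches $e^g$ by time $2N$ with probability at most $(6+432g)e^{-g}$. As $8+432g\le433g$, this proves \eqref{eq:onebet}.

\emph{Step 2: a small martingale value bounds the risk.} Let $(n,L)$ be in the cell. Put $a=B+t-r_n\in[t,B+t]$ and $x_i=(r_n-\tilde L(Z_i))/a$. Then $1+x_i\ge t/a$ and
\[
W_n(L)=\prod_{i=1}^n\frac{1+x_i}{1+(r_n-\tilde R)/a}.
\]
For $x>-1$ we have $x-x^2/(2\min\{1,1+x\})\le\log(1+x)\le x$. Using the lower bound in the numerators and the upper bound in the denominators,
\[
a\log W_n(L)\ge\sum_{i=1}^n\Big[\tilde R-\tilde L(Z_i)-\frac{(\tilde L(Z_i)-r_n)^2}{2t}\Big]\ge n\Big[R-R_n-\frac{S_n^2}{2t}\Big].
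\]
The last step uses $\tilde R\ge R$. It also uses that $y\mapsto y+(y-r_n)^2/(2t)$ is decreasing for $y\le r_n-t$, so that raising $L(Z_i)$ to $c-t\le r_n-t$ can only lower its value. Hence $W_n(L)<e^g$ implies
\begin{equation}
R-R_n\le\frac{2Bg}n+\frac{ug}n+\frac{S_n^2}{2u}=\frac{2Bg}n+S_n\sqrt{\frac{2g}n}\,\cosh\Big(\log\frac u{u^*}\Big),\qquad u^*=S_n\sqrt{\frac n{2g}}.
\label{eq:cosh}
\end{equation}

\emph{Step 3: a grid for $u$.} In the cell, $u^*\in[u_0,\sqrt8\,u_0]$. Divide this interval into $\lfloor\sqrt g\rfloor\ge0.8\sqrt g$ pieces of equal logarithmic length, and let $u$ range over their geometric midpoints. Since $\log\sqrt8<1.04$, one of these satisfies $\eta=|\log(u/u^*)|\le0.65/\sqrt g$. Then $\cosh^2\eta\le e^{\eta^2}\le1+2\eta^2\le1+1/g$, so \eqref{eq:cosh} gives the asserted inequality. A union bound of \eqref{eq:onebet} over the at most $\sqrt g$ values of $u$ completes the proof.
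\end{proof}

We now sum over cells, in the manner of the stitching argument of \cite{howard21}.

\begin{lemma}\label{lem:band}
With probability at least $1-\delta$, for all $n\in\N$ and $L\in\mathcal L$,
\[
R-R_n\le S_n\sqrt{\frac{2G_n}n}+\frac{2BG_n}n,\qquad\text{where }G_n=G(H(n,r_n,S_n)).
\]
\end{lemma}

\begin{proof}
For $(j,l,k)\in\N\times\mathbb Z\times\N$, put
\[
q=j(|l|+1)k,\qquad N=2^{j-1},\qquad s=B2^{-l},\qquad c=(k-1)s,\qquad g=G(\log(q/\delta))-1.
\]
Then $g\ge G(0)-1>16$. We apply Lemma~\ref{lem:cell} to each of these cells with $c\le B$; the others are empty.

A pair $(n,L)$ lies in the cell with $j=\lfloor\log_2n\rfloor+1$, $l=\lfloor\log_2(B/S_n)\rfloor$ and $k=\lfloor r_n/s\rfloor+1$. These indices satisfy
\[
j\le\log_2(2n),\qquad |l|+1\le2+|\log_2(B/S_n)|,\qquad k\le1+r_n/S_n.
\]
Thus $g+1\le G_n$, and it remains to add up the failure probabilities.

Put $x=\log(q/\delta)+7\ge7$. Then $g=x+5\log x\le2.39x$, so
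\[
433\,g^{3/2}e^{-g}\le433\cdot2.39^{3/2}e^{-7}\,\frac\delta q\,x^{-7/2}\le\frac{1.5\,\delta}{q\,(\log q+7)^{7/2}}.
\]
Each value of $|l|+1$ arises from at most two values of $l$. We use the identity $y^{-7/2}=\Gamma(7/2)^{-1}\int_0^\infty w^{5/2}e^{-yw}\,\mathrm dw$ and the bound $\sum_{i\ge1}i^{-1-w}\le1+1/w\le e^w/w$. They give
\[
\sum_{j,l,k}\frac1{q\,(\log q+7)^{7/2}}\le\frac2{\Gamma(7/2)}\int_0^\infty w^{5/2}e^{-7w}\Big(\frac{e^w}w\Big)^3\mathrm dw=\frac{\Gamma(1/2)}{\Gamma(7/2)}=\frac8{15}.
\]
The total failure probability is therefore at most $0.8\,\delta$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:shift}]
Let $\Lambda_0$ consist of a countable dense subset of $\Lambda$ together with the countably many points of $\Lambda$ that are isolated from the right. Every $\lambda\in\Lambda$ is the limit of a non-increasing sequence in $\Lambda_0$.

Apply Lemma~\ref{lem:band} to the losses at the thresholds in $\Lambda_0$. They are nonnegative, so $r_n=R_n$, and we obtain \eqref{eq:band} on $\Lambda_0$. The function $R$ is right-continuous by dominated convergence. So is $R_n+\gamma_n$, because it is a continuous function of $(L_1(\lambda),\dots,L_n(\lambda))$. Hence \eqref{eq:band} holds on all of $\Lambda$ on the same event.

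On this event, every $\lambda$ that is feasible in \eqref{eq:rule} has $R(\lambda)\le\alpha$. By right-continuity, so does their infimum. If no $\lambda$ is feasible, then $R(\lambda_{\max})\le\alpha$ because $\alpha\in\mathcal A$. This proves Theorem~\ref{thm:main}.

The weighted losses $L_i^\omega(\lambda)$ are non-increasing and right-continuous in $\lambda$, are at most $B_\beta$, and have mean $R^*(\lambda)$. They are dominated in absolute value by the integrable variable $B(1+\omega(Z_i))$. The same argument, with $B_\beta$ in place of $B$ and $r_n=\max\{R_n^\omega,0\}$, proves Theorem~\ref{thm:shift}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dominate}]
The proof of \cite[Theorem~4.1]{hzr} constructs a sub-gamma process $(M_t)$ with scale $c=c_{\alpha_0}$ and variance process $V_t=\alpha_0(B-\alpha_0)t$. In the notation of Theorem~\ref{thm:stitch}, with $m=\alpha_0(B-\alpha_0)m^*$, it shows that $R(\lambda_n^{\mathrm{HZR}})\le\alpha_0$ for all $n$ on the event
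\begin{equation}
\big\{\forall t:\ M_t<1.44\sqrt{v_th_\delta(v_t)}+2.42\,c\,h_\delta(v_t)\big\}.
\label{eq:hzrevent}
\end{equation}
Since $h_\delta\ge\log(\pi^2/6)>0.49$, we have $h_{0.999\delta}=h_\delta+\log(1000/999)\le1.0021\,h_\delta$. Furthermore,
\[
(2^{-1/4}+2^{-3/4})\sqrt{1.0021}<1.44,\qquad(1+\sqrt2)\cdot1.0021<2.42.
\]
Theorem~\ref{thm:stitch}, applied with $0.999\,\delta$, shows that \eqref{eq:hzrevent} has probability at least $1-0.999\,\delta$. A union bound with Theorem~\ref{thm:main} at $\delta/1000$ gives the claim, because the minimum of two thresholds with risk at most $\alpha$ has risk at most $\alpha$.
\end{proof}

\subsection{Upper Bounds on the Slack}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
(a) The proof of \eqref{eq:band} applies equally to the functions $B-L_i(\lambda)$, which are also ordered, right-continuous and $[0,B]$-valued. So, with probability at least $1-2\delta$, both \eqref{eq:band} and $R_n(\lambda)\le R(\lambda)+\bar\gamma_n$ hold for all $n$ and $\lambda$. On this event the slack is nonnegative. If $\lambda_n(\alpha)=\lambda_{\min}$, it is also at most $0$. Otherwise every $\lambda<\lambda_n(\alpha)$ is infeasible, so
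\[
\alpha<R_n(\lambda)+\gamma_n(\lambda)\le R(\lambda)+2\bar\gamma_n.
\]
Letting $\lambda\uparrow\lambda_n(\alpha)$ gives the bound.

For the rate, let $r\in[0,B]$ and $s\in[B/\sqrt n,B]$. Then $G(h)\le2h+18$ and
\[
H(n,r,s)\le\log(\log_2(2n)/\delta)+2\log(2B/s).
\]
Now use $s^2\log(2B/s)\le B^2$ in the first term of \eqref{eq:gamma}, and $\log(2B/s)\le\log(2\sqrt n)$ in the second.

(b) Write $H=H(n,\alpha,\sigma)$, $d=z\sigma/\sqrt n$ and $\epsilon=B/(\sigma\sqrt n)$. Then $\epsilon z^2\le1/4$ and $z\ge14$. If $\alpha-d\le R(\lambda_{\max})$, there is nothing to prove. Otherwise choose $\lambda>\lambda^*$ with $R(\lambda)=\alpha-d$. It suffices to show that $\lambda$ is feasible in \eqref{eq:rule} with probability at least $0.9$.

In passing from $\lambda^*$ to $\lambda$, both $\E L_1^2$ and $R^2$ decrease by amounts in $[0,2Bd]$. Hence $|\sigma^2(\lambda)-\sigma^2|\le2Bd=2z\epsilon\sigma^2$, and in particular $\sigma(\lambda)\le1.02\,\sigma$. The variable $(L_1(\lambda)-R(\lambda))^2$ has variance at most $B^2\sigma^2(\lambda)$. By Chebyshev's inequality, with probability at least $1-2/25$,
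\[
|R_n(\lambda)-R(\lambda)|\le\frac{5.1\,\sigma}{\sqrt n},\qquad\Big|\frac1n\sum_{i=1}^n(L_i(\lambda)-R(\lambda))^2-\sigma^2(\lambda)\Big|\le5.1\,\epsilon\sigma^2.
\]
We work on this event. Since $1/n\le\epsilon^2$, the empirical variance differs from $\sigma^2$ by at most $(2z\epsilon+5.1\epsilon+27\epsilon^2)\sigma^2\le3z\epsilon\sigma^2$. It therefore exceeds $B^2/n=\epsilon^2\sigma^2$, and
\[
|S_n(\lambda)/\sigma-1|\le3z\epsilon\le1/18.
\]
As also $R_n(\lambda)\le\alpha$, we get $H(n,R_n(\lambda),S_n(\lambda))\le H+1$. Using $\log(1+x)\le\sqrt x$,
\[
G_n(\lambda)\le H+9+5\log(H+8)\le H+20+2\sqrt H\le\tfrac12(\sqrt{2H}+7)^2=\tfrac12(z-7)^2.
\]
Consequently,
\[
\frac{\sqrt n}{\sigma}\,\gamma_n(\lambda)\le(1+3z\epsilon)(z-7)+\epsilon(z-7)^2\le z-7+4\epsilon z^2\le z-6.
\]
Since $R_n(\lambda)\le\alpha-(z-5.1)\sigma/\sqrt n$, the threshold $\lambda$ is feasible.
\end{proof}

\subsection{Lower Bounds on the Slack}

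\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\mathcal I$ is finite and nonempty. Let $P_0\in\mathcal P$ make every $X^{(k)}$ uniform on $(a_{k-1},a_k)$. Under $P_0$, the risk of \eqref{eq:model} is $B-\lambda$. For $\iota=(j,k)\in\mathcal I$, write $n=2^j$ and $y=z_{jk}+1\ge1$, and define
\[
A_\iota=\{\lambda_n(\alpha_k)<B-\alpha_k\},\qquad A=\bigcup_{\iota\in\mathcal I}A_\iota.
\]
Under $P_0$, each $A_\iota$ is a failure of risk control. Hence $\Prob_0(A)\le\delta$ by (i). Here and below, probabilities include the random seed.

\emph{Step 1: alternatives.} The variable $u_k=(\alpha_k-L(B-\alpha_k))/\sigma_k$ depends only on $X^{(k)}$. Under $P_0$ it has mean $0$ and variance $1$. Put $x_\iota=yu_k/\sqrt n$. By assumption,
\[
|x_\iota|\le\frac{yB}{\sigma_k\sqrt n}\le\frac1{2y}.
\]
So $\mathrm dP_\iota=(1+x_\iota)\,\mathrm dP_0$ defines a law in $\mathcal P$. Under $P_\iota$, the risk at the threshold $B-\alpha_k$ is $\alpha_k-y\sigma_k/\sqrt n$. A slack of at most $(y-1)\sigma_k/\sqrt n$ therefore forces $\lambda_n(\alpha_k)<B-\alpha_k$. By (ii), $\Prob_\iota(A_\iota)\ge1/2$.

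\emph{Step 2: truncation.} Let $D_\iota=\prod_{i\le n}(1+x_\iota(Z_i))$ be the likelihood ratio of the first $n$ observations, and let $\theta=1/y\le1$. For $|x|\le\theta/2$, we have $(1+x)^{\theta-1}\le(1-\theta/2)^{-1}\le1+\theta$. Taylor's theorem then gives
\[
(1+x)^{1+\theta}\le1+(1+\theta)x+\tfrac12\theta(1+\theta)^2x^2.
\]
Hence $\E_\iota D_\iota^\theta=\E_0D_\iota^{1+\theta}\le\exp(\theta(y+1)^2/2)$. By Markov's inequality, the event
\[
T_\iota=\{\log D_\iota\le\tfrac12(y+1)^2+4y\}
\]
satisfies $\Prob_\iota(T_\iota)\ge1-e^{-4}$. Thus $\Prob_\iota(A_\iota\cap T_\iota)\ge0.48$. Define
\[
w_\iota=e^{-(y+6)^2/2},\qquad V_\iota=w_\iota D_\iota\ind_{T_\iota},\qquad w=\sum_{\iota}w_\iota,\qquad V=\sum_\iota V_\iota.
\]
We must show that $w\le\delta$. The event $A_\iota\cap T_\iota$ depends only on $\mathcal D_n$ and the seed, so
\begin{equation}
\E_0[V\ind_A]\ge\sum_\iota w_\iota\,\Prob_\iota(A_\iota\cap T_\iota)\ge0.48\,w.
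\label{eq:first}
\end{equation}
We also have $\E_0V_\iota\le w_\iota$ and $V_\iota\le e^{-y-17.5}\le10^{-6}y^{-4}$.

\emph{Step 3: second moment.} Let $\iota=(j,k)$ and $\iota'=(j',k')$, possibly equal, have parameters $(n,y)$ and $(n',y')$, labelled so that $y\ge y'$. If $k\ne k'$, then $V_\iota$ and $V_{\iota'}$ are independent under $P_0$, and $\E_0V_\iota V_{\iota'}\le w_\iota w_{\iota'}$. If $k=k'$, then
\[
\E_0D_\iota D_{\iota'}=\Big(1+\frac{yy'}{\sqrt{nn'}}\Big)^{\min\{n,n'\}}\le\exp\big(y^22^{-|j-j'|/2}\big).
\]
When $y^22^{-|j-j'|/2}\le0.1$, this gives $\E_0V_\iota V_{\iota'}\le1.11\,w_\iota w_{\iota'}$. Otherwise $y^{-4}<100\cdot2^{-|j-j'|}$, and the bound on $V_\iota$ gives $\E_0V_\iota V_{\iota'}\le10^{-4}\,2^{-|j-j'|}w_{\iota'}$. In every case,
\[
\E_0V_\iota V_{\iota'}\le1.11\,w_\iota w_{\iota'}+10^{-4}\,\ind\{k=k'\}\,2^{-|j-j'|}(w_\iota+w_{\iota'}).
\]
Summing over all ordered pairs and using $\sum_{d\in\mathbb Z}2^{-|d|}=3$, we get $\E_0V^2\le1.11\,w^2+0.0006\,w$. By \eqref{eq:first}, the Cauchy--Schwarz inequality and $\delta\le1/5$,
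\[
0.2304\,w^2\le\Prob_0(A)\,\E_0V^2\le0.222\,w^2+0.0006\,\delta w.
\]
Hence $w\le\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:match}]
A level in the $m$th dyadic interval has $\sigma=B2^{-m-1}/N$. For every pair under consideration,
\[
\log_2(2n)\le3J,\qquad1+\alpha/\sigma\le4N,\qquad2+\log_2(B/\sigma)\le M(4+\log_2N).
\]
Since $\log_2N\le1.5H_0$, it follows that $H\le H_0+\log(48+18H_0)\le H_0+4+\sqrt{H_0}$. Therefore
\begin{equation}
\sqrt{2H}\le\sqrt{2H_0}+3,\qquad\sigma\sqrt n\ge\frac{B\,2^{J/2}}{2^{M+1}N}\ge4B\big(\sqrt{2H_0}+17\big)^2.
\label{eq:grid}
\end{equation}
Thus Proposition~\ref{prop:tight}(b) applies at every pair, which proves (a).

For (b), let $\mathcal I$ index the pairs at which the method has median slack at most $(\sqrt{2H}-11)\sigma/\sqrt n$. Put $z=\sqrt{2H_0}-8\ge0$. By \eqref{eq:grid}, the median slack at these pairs is at most $z\sigma/\sqrt n$, and $\sigma\sqrt n\ge2B(z+1)^2$. Theorem~\ref{thm:lower} with $z_{jk}=z$ gives
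\[
|\mathcal I|\le\delta\exp\big(\tfrac12(\sqrt{2H_0}-1)^2\big)=JMN\exp\big(\tfrac12-\sqrt{2H_0}\big).\qedhere
\]
\end{proof}

\end{document}
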